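\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\I{\mathcal{I}}
\def\T{\mathcal{T}}
\def\P{\mathcal{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Tr{\operatorname{Tr}}
\def\rank{\operatorname{rank}}
\def\Null{\operatorname{Null}}
\def\inj{\mathrm{inj}}
\def\sos{\mathrm{sos}}
\def\lin{\mathrm{lin}}

\begin{document}

\title[Limits of linear certificates]{Limits of Performance of Linear
Certificates\\ for Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nuclear norm minimization recovers all $m\times n$ matrices of rank at
most $s$ from $p$ linear measurements $\A$ exactly when the $G$-number
$\hat\gamma_s(\A)$ is below $1/2$. Kong, Tun\c{c}el and Xiu proposed to
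verify this by bounding $\I-\B^*\A$ for a suitable multiplier $\B$. We
study how far this approach can go with a single multiplier. For every
$\A$ with $p\le mn/2$, bounds by flattenings of a fixed order certify
only bounded rank. So does the strongest tractable condition of
Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski, which answers their
question. We then show that a sum-of-squares program of polynomial size
passes this barrier. For dimensions that are large powers of two, it
certifies rank $2^{c(\log n)^{1/20}}$ for explicit transformations of
$n\times n$ matrices with $p=o(n^2)$. With $p=mn/2$ and $n$ at least
quasi-polynomial in $m$, it certifies rank $m^{1/2-\varepsilon}$, and
the exponent $1/2$ is optimal. Finally, for every transformation of
$n\times n$ matrices with $p\le n^2/2$, this program certifies rank $s$
only if $p>s^2n^{6/5}/8$, although $O(s^2n)$ measurements suffice for a
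valid multiplier to exist.
\end{abstract}

\maketitle

\section{Introduction}
In \emph{low-rank matrix recovery (LMR)}, a matrix $W\in\R^{m\times n}$
of small rank is to be found from $\A W$, where
$\A:\R^{m\times n}\to\R^p$ is a linear transformation. The standard
convex method is \emph{nuclear norm minimization} \cite{RFP}:
\begin{equation}\label{nnm}
\min\ \|X\|_*\quad\text{s.t.}\quad \A X=\A W.
\end{equation}
The transformation is \emph{$s$-good} if every $W$ of rank at most $s$
is the only solution of (\ref{nnm}). A Gaussian transformation is
$s$-good with high probability once $p$ is a large multiple of $s(m+n)$
\cite{CP}. It is a different matter to verify that a given
transformation is $s$-good.

For \emph{sparse signal recovery (SSR)}, Juditsky and Nemirovski
\cite{JN} verify the corresponding property of a sensing matrix $A$ by
finding a multiplier $B$ for which $I-B^TA$ is small. This is a linear
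program, and it is exact for $s=1$. They also found its \emph{limit of
performance}: for any matrix with $p$ rows and many more columns, it
certifies only $s=O(\sqrt p)$. A similar limit holds for the
semidefinite relaxation in \cite{DG}.

Kong, Tun\c{c}el and Xiu \cite{KTX} carried this theory over to LMR.
They characterized $s$-goodness by the inequality
$\hat\gamma_s(\A)<1/2$, and bounded the $G$-number $\hat\gamma_s$ through
the operator $\I-\B^*\A$. Passing to pairs of singular frames, they
reached a semi-infinite program and a test of the form $s\Gamma_1<1/2$.
Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} used one
operator $\I-\B^*\A$ for all frames, which we call a \emph{linear
certificate}, and gave two tractable conditions on it. They proved that
the first certifies only $s=O(1)$ when $p\le mn/2$, and left the limit
of the second open.

This raises the question of what a tractable test of linear
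certificates can achieve when $\A$ may be designed to suit the test.
Lower bounds for random transformations say nothing about it. All our
lower bounds hold for \emph{every} transformation.

In Section 2, we define the exact value $\Gamma^{\lin}$ of the best
linear certificate and a semidefinite upper bound $\Gamma^{\sos}$, built
from squares of sums of bilinear forms. In Section 3, we show that
exactness for $s=1$ does not carry over from SSR: a transformation of
$n\times n$ matrices can be $\lfloor cn\rfloor$-good and have
$\Gamma^{\lin}>1/2$. In Section 4, we answer the question of \cite{JKN}
and treat flattenings of every order. The main results are in the next
two sections.
\begin{itemize}
\item In Section 5, for dimensions that are large powers of two, we
construct transformations for which the test $s\Gamma^{\sos}<1/2$
certifies unbounded rank. For $m=n$ it reaches $2^{c(\log n)^{1/20}}$
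with $p=o(n^2)$. For $n\ge2^{(\log m)^{C(\varepsilon)}}$ and $p=mn/2$ it
reaches $m^{1/2-\varepsilon}$, whereas even $\Gamma^{\lin}$ cannot
reach $\sqrt m$ (Theorem \ref{upper}).
\item In Section 6, we prove that for $m=n$ and $p\le n^2/2$ the same
test requires $p>s^2n^{6/5}/8$ (Theorem \ref{lower}). Thus no design of
the measurements lets it verify even $1$-goodness with $p=O(n)$.
\end{itemize}
For square matrices these two results do not match, and the second one
is not claimed for stronger relaxations.

Throughout, $m\le n$, $1\le p<mn$, $s\ge1$, and logarithms are to base
two. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral,
Frobenius and nuclear norms, $\|X\|_{s,*}$ for the sum of the $s$
largest singular values, and $|u|$ for the Euclidean norm of a vector.
An operator on $\R^{m\times n}$ is identified with its $mn\times mn$
matrix, and $\I$ is the identity. The vector of ones is $\mathbf 1$.
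Unless stated otherwise, $c$ and $C$ are positive absolute constants.

\section{Preliminaries}
\subsection{Definitions}
We use the following characterization from \cite[Section 3]{KTX}: $\A$
is $s$-good if and only if
\[
\hat\gamma_s(\A)=\max\{\|X\|_{s,*}:\ \A X=0,\ \|X\|_*\le1\}<\tfrac12 .
\]
An operator $\T$ on $\R^{m\times n}$ determines, and is determined by,
the quadrilinear form
\[
t(u,v,x,y):=\langle xy^T,\T(uv^T)\rangle,\qquad u,x\in\R^m,\quad v,y\in\R^n .
\]
Let $\|\T\|_{\inj}$ be the maximum of $t$ over unit vectors. This is the
norm of $\T$ from $\|\cdot\|_*$ to $\|\cdot\|$.

\begin{Definition}\label{def}
(i) A \emph{linear certificate} for $\A$ is an operator
$\T=\I-\B^*\A$, where $\B:\R^{m\times n}\to\R^p$ is linear.
Equivalently, $\T X=X$ for all $X\in\Null(\A)$.

(ii) $\|\T\|_{\sos}$ is the least value of $\gamma_1+\gamma_2+\gamma_3$
over all $\gamma_1,\gamma_2,\gamma_3\ge0$ for which
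\begin{multline}\label{sos}
\gamma_1(|u|^2|v|^2+|x|^2|y|^2)+\gamma_2(|u|^2|y|^2+|x|^2|v|^2)\\
+\gamma_3(|u|^2|x|^2+|v|^2|y|^2)-2t(u,v,x,y)
\end{multline}
is a sum of squares of real polynomials.

(iii) $\Gamma^{\lin}(\A)$ and $\Gamma^{\sos}(\A)$ are the minima of
$\|\T\|_{\inj}$ and $\|\T\|_{\sos}$, respectively, over all linear
certificates for $\A$.
\end{Definition}

For $X\in\Null(\A)$ we have $\|X\|=\|\T X\|\le\|\T\|_{\inj}\|X\|_*$.
Evaluating (\ref{sos}) at unit vectors gives
$\|\T\|_{\inj}\le\|\T\|_{\sos}$. Hence
\[
\hat\gamma_s(\A)\le s\hat\gamma_1(\A)\le s\Gamma^{\lin}(\A)
\le s\Gamma^{\sos}(\A),
\]
and $s\Gamma^{\sos}(\A)<1/2$ is sufficient for $s$-goodness. The quartic
form (\ref{sos}) is affine in $(\B,\gamma_1,\gamma_2,\gamma_3)$. So
$\Gamma^{\sos}(\A)$ is the value of one semidefinite program, with a
Gram matrix of order $O(n^2)$. It depends only on $\Null(\A)$ and is
invariant under orthogonal changes of basis in $\R^m$ and $\R^n$.

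\subsection{The size of a certificate}
Put
\[
\omega:=\frac{mn-p}{p},\qquad \nu(\T):=\frac{\|\T\|_F}{\sqrt{mn}} .
\]
The next lemma adapts the trace argument of \cite{JN}. It reduces limits
of performance to comparisons with $\nu$.

\begin{Lemma}\label{size}
(i) Every operator $\T$ satisfies $\nu(\T)^2\le m\|\T\|_{\inj}^2$.

(ii) If $\T$ is a linear certificate and $\|\T\|_{\inj}\le\gamma\le1$,
then $\nu(\T)^2\ge\omega(1-\gamma)^2$.

(iii) If, in addition, $s\gamma<1/2$ and $\nu(\T)^2\le R\gamma^2$, then
$s^2\omega<R$.
\end{Lemma}
\begin{proof}
Each of the $mn$ matrices $\T(e_ie_j^T)$ has rank at most $m$ and
spectral norm at most $\|\T\|_{\inj}$. This gives (i).

For (ii), let $\kappa=1-p/(mn)$ and $\tau=\Tr(\T)/(mn)$. The diagonal
entries of $\T$ are values of $t$ at unit vectors, so $\tau\le\gamma$.
Take an orthonormal basis whose first $mn-p$ members lie in $\Null(\A)$.
In this basis $mn-p$ diagonal entries of $\T$ equal one, and the other
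$p$ add up to $(\tau-\kappa)mn$. Therefore
\[
\nu(\T)^2\ge\kappa+\frac{(\tau-\kappa)^2}{1-\kappa}
=\omega(1-\tau)^2+\tau^2\ge\omega(1-\gamma)^2 .
\]
In case (iii) we get $\omega/4\le R\gamma^2<R/(4s^2)$.
\end{proof}

In particular, every $\A$ satisfies
\begin{equation}\label{welch}
\Gamma^{\lin}(\A)\ge\frac{\sqrt\omega}{\sqrt m+\sqrt\omega}.
\end{equation}
For $m=n$ and $n\le p\le n^2/2$, Gordon, K\"onig and Sch\"utt \cite{GKS}
showed, in the language of approximation numbers, that
$\min_{\A}\Gamma^{\lin}(\A)$ is of order $\sqrt{n/p}$. In this range,
$p\ge Cs^2n$ measurements therefore suffice for $s\Gamma^{\lin}<1/2$.

\section{Linear certificates and $G$-numbers}
In SSR, the analogues of $\Gamma^{\lin}$ and $\hat\gamma_1$ are equal
\cite{JN}, and \cite{KTX} states the same identity for its frame-wise
quantity $\Gamma_1$. For a single multiplier, the relation is as
follows.

\begin{Theorem}
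Every $\A$ satisfies
$\hat\gamma_1(\A)\le\Gamma^{\lin}(\A)\le m\,\hat\gamma_1(\A)^2$. For each
$m=n\ge4$ there is an $\A$ with $\hat\gamma_s(\A)\le C\sqrt{s/n}$ for
all $s$, and yet $\Gamma^{\lin}(\A)>1/2$.
\end{Theorem}
\begin{proof}
The orthogonal projector $\P$ onto $\Null(\A)$ is a linear certificate.
For unit $u,v$, the matrix $X=\P(uv^T)$ satisfies
\[
\|X\|_F^2=u^TXv\le\hat\gamma_1\|X\|_*\le\hat\gamma_1\sqrt m\,\|X\|_F .
\]
Thus $\langle\P(xy^T),\P(uv^T)\rangle\le m\hat\gamma_1^2$ for unit
vectors, which proves the first assertion.

Let $N=\lfloor n/2\rfloor$ and $h=\lfloor N/2\rfloor\ge N/3$. By
Kashin's theorem \cite{Ka}, some $B\in\R^{N\times h}$ with orthonormal
columns satisfies $\|Bz\|_1\ge c\sqrt N|z|$ for all $z$. Put
$Z_j=e_je_1^T$ for $j\le h$, and let $E_1,\dots,E_N$ be the last $N$
diagonal matrix units. Choose $\A$ whose null space consists of the
matrices
\[
X(z)=2\sum_{j}z_jZ_j+\sum_{i}(Bz)_iE_i,\qquad z\in\R^h .
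\]
The two sums occupy disjoint rows and columns. Hence
$\|X(z)\|_*\ge c\sqrt N|z|$ and
$\|X(z)\|_{s,*}\le\sqrt s\,\|X(z)\|_F=\sqrt{5s}\,|z|$, which bounds
$\hat\gamma_s$.

Let $\T$ be a linear certificate and $\gamma=\|\T\|_{\inj}$. Every
combination of the $Z_j$ has rank at most one, and the lengths of the
rows of $B$ add up to at most $\sqrt{Nh}$. So
\begin{align*}
2h=\sum_j\langle Z_j,\T X(e_j)\rangle
&=2\sum_j\langle Z_j,\T Z_j\rangle
+\sum_i\Big\langle\sum_jB_{ij}Z_j,\T E_i\Big\rangle\\
&\le\gamma(2h+\sqrt{Nh}).
\end{align*}
It follows that $\gamma\ge2/(2+\sqrt3)>1/2$.
\end{proof}

The example rests on the classical fact that Euclidean subspaces of
$\ell_1$ are badly complemented.

\section{Bounding certificates via flattenings}
An operator $\mathcal U$ on $\R^{m\times n}$ has entries
$\mathcal U_{i\alpha,j\beta}$, where $i,j\le m$ and $\alpha,\beta\le n$.
Grouping the indices as $(i\alpha\,|\,j\beta)$, $(i\beta\,|\,j\alpha)$
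or $(ij\,|\,\alpha\beta)$ gives its three \emph{flattenings}. Each is a
matrix of rank at most $mn$.

\subsection{The condition of Juditsky, K{\i}l{\i}n\c{c} Karzan and
Nemirovski}
Let $\mathbf Z_r^*$ be the set of those $\mathcal U$ whose first
flattening has nuclear norm at most $\sqrt r$, and whose other two have
nuclear norm at most $r$ and spectral norm at most one. The condition of
\cite[Proposition 4.5]{JKN} asks for a linear certificate with
\[
\mathrm{Opt}^*[\T]:=
\max_{\mathcal U\in\mathbf Z_s^*}\langle\T,\mathcal U\rangle+
\max_{\mathcal U\in\mathbf Z_{2s}^*}\langle\T,\mathcal U\rangle<1 .
\]
Its authors ask whether it obeys the same limit as their simpler
condition. A short argument shows that it does.

\begin{Proposition}
Let $k=\dim\Null(\A)$. Every linear certificate satisfies
$\mathrm{Opt}^*[\T]\ge\min\{1,\,3s\sqrt{k/(mn)}\}$. In particular, if
$p\le\frac89mn$, then the condition fails even for $s=1$.
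\end{Proposition}
\begin{proof}
Let $\P$ be the orthogonal projector onto $\Null(\A)$. Put
$a=\min\{1,r\sqrt{k/(mn)}\}$ and $\mathcal U=(a/k)\P$. The first
flattening has nuclear norm $a\le\sqrt r$. The others have Frobenius
norm $a/\sqrt k\le1$, and hence nuclear norm at most
$a\sqrt{mn/k}\le r$. So $\mathcal U\in\mathbf Z_r^*$. Since $\T\P=\P$,
we have $\langle\T,\mathcal U\rangle=a$. Add the cases $r=s$ and $r=2s$.
\end{proof}

\subsection{Flattenings of higher order}
A standard way to improve a spectral bound is to flatten a power of the
form; see, e.g., \cite{BGL}. Write
\[
t^\ell=\langle S,\ u^{\otimes\ell}\otimes v^{\otimes\ell}\otimes
x^{\otimes\ell}\otimes y^{\otimes\ell}\rangle,
\]
where $S$ lies in the tensor product of the four symmetric powers. Let
$\varphi_\ell(t)$ be the $\ell$th root of the smallest spectral norm
among the three flattenings of $S$. It is an upper bound on the maximum
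of $t$ over unit vectors. So is
\[
\|\T\|_{(\ell)}:=\inf\Big\{\sum_i\varphi_\ell(t_i):\ t=\sum_it_i\Big\},
\]
where the infimum runs over finite sums of quadrilinear forms.

\begin{Proposition}\label{flat}
If a linear certificate satisfies $s\|\T\|_{(\ell)}<1/2$, then
$s^2\omega<4\ell$.
\end{Proposition}
\begin{proof}
By Lemma \ref{size}(iii) and the triangle inequality for $\nu$, it is
enough to show that $\nu(\T)^2\le4\ell\,\varphi_\ell(t)^2$ for every
operator $\T$. For $\ell\ge m$ this follows from Lemma \ref{size}(i).

Let $\ell<m$, and let $u,v,x,y$ be independent standard complex Gaussian
vectors. Given $v,x,y$, the value $t$ is a complex Gaussian variable.
Jensen's inequality, applied to its conditional variance, gives
\[
(\ell!)^4\|S\|_F^2=\mathbb E|t|^{2\ell}\ge\ell!\,\|\T\|_F^{2\ell}.
\]
Each flattening of $S$ has rank at most
$\binom{m+\ell-1}{\ell}\binom{n+\ell-1}{\ell}\le(4mn)^\ell/(\ell!)^2$.
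Its squared spectral norm is therefore at least
$\|\T\|_F^{2\ell}/(\ell!\,(4mn)^\ell)$. Now use $\ell!\le\ell^\ell$.
\end{proof}

\section{Verifying $s$-goodness via sums of squares}
\subsection{A construction from commutation patterns}
We use matrices that commute or anticommute according to a prescribed
pattern.

\begin{Definition}
A \emph{pattern} is a symmetric matrix $\Omega$ over $\F_2$ with zero
diagonal. Its rank is taken over $\F_2$. It is a
\emph{$\theta$-pattern} if there is a real symmetric matrix
$Y\succeq\mathbf 1\mathbf 1^T$ such that $Y_{ii}=\theta$ for all $i$,
and $Y_{ij}=0$ whenever $i\ne j$ and $\Omega_{ij}=0$.
\end{Definition}

The first part of the next lemma is standard. The second is the
Lov\'asz number bound of Hastings and O'Donnell \cite{HO}.

\begin{Lemma}\label{pauli}
(i) For every pattern $\Omega$ there are real symmetric orthogonal
matrices $f_i$ of order $2^{1+(\rank\Omega)/2}$ with
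$f_if_j=(-1)^{\Omega_{ij}}f_jf_i$.

(ii) Let $\Omega$ be a $\theta$-pattern, and let $f_i$ be symmetric
orthogonal matrices of any order with these relations. Then
$\theta|u|^2|y|^2-|\sum_iu_if_iy|^2$ is a sum of squares.
\end{Lemma}
\begin{proof}
An alternating form has even rank $2h$ and a symplectic basis. Thus
$\Omega_{ij}=\xi_i\cdot\eta_j+\eta_i\cdot\xi_j$ with
$\xi_i,\eta_i\in\F_2^h$. Define signed permutation matrices by
$g_ie_z=(-1)^{\eta_i\cdot z}e_{z+\xi_i}$ for $z\in\F_2^h$. They satisfy
the required relations, and $g_i^2=\pm I$. Let $f_i$ be the Kronecker
product of $g_i$ with $I_2$ if $g_i^2=I$, and with the plane rotation by
$\pi/2$ otherwise. The $f_i$ are orthogonal involutions, so they are
symmetric. This proves (i).

In $\sum_{i,j}Y_{ij}u_iu_jf_if_j$, the terms with $i\ne j$ vanish or
cancel in pairs. The sum therefore equals $\theta|u|^2I$, and the form
in (ii) is $\sum_{i,j}(Y_{ij}-1)\langle u_if_iy,u_jf_jy\rangle$. It is a
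sum of squares because $Y-\mathbf 1\mathbf 1^T\succeq0$.
\end{proof}

We combine these matrices with mutually unbiased bases of Kerdock type
\cite{CCKS}. The commutation signs are chosen to cancel the signs of the
inner products between the bases.

\begin{Proposition}\label{build}
Let $\Omega$ be a $\theta$-pattern of order $\mu$, a power of four. Let
$m$, $n$ and $J\ge2$ be powers of two with
\begin{equation}\label{room}
J^2\le\mu\le m\le n,\qquad \log n\ge J\rank\Omega+J^2(\log\mu+2).
\end{equation}
Then there is an $\A$ with $p=mn/J$ and
$\Gamma^{\sos}(\A)\le(J-1)\theta/\sqrt\mu$.
\end{Proposition}
\begin{proof}
Let $\F$ be the field with $\sqrt\mu$ elements, let
$\operatorname{tr}:\F\to\F_2$ be its trace, and put
$\chi(z)=(-1)^{\operatorname{tr}z}$. Index the rows of $\Omega$ by
$\F^2$. For $a\in\F$ define
\[
(H_a)_{ij}=\frac1\mu\sum_{z_1,z_2\in\F}
\chi\big(az_1z_2+z_1(i_1+j_1)+z_2(i_2+j_2)\big).
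\]
These symmetric matrices are diagonalized by the characters of $\F^2$,
with eigenvalues $\chi(az_1z_2)$. So $H_0=I$ and $H_aH_b=H_{a+b}$. For
$a\ne0$, summation over $z_1$ gives
\[
(H_a)_{ij}=\mu^{-1/2}(-1)^{(\Sigma_a)_{ij}},\qquad
(\Sigma_a)_{ij}:=\operatorname{tr}\big((i_1+j_1)(i_2+j_2)/a\big).
\]
Expanding the product shows that $\rank\Sigma_a\le\log\mu+2$.

From now on, $a$ and $b$ range over $J$ fixed elements of $\F$. Consider
the pattern whose $(a,b)$ block is $\Omega$ for $a=b$ and $\Sigma_{a+b}$
for $a\ne b$. By (\ref{room}), its rank is at most $\log n$, and
$1+\log J\le\frac12\log n$. Lemma \ref{pauli}(i), followed by a
Kronecker product with an identity matrix, realizes this pattern by
symmetric orthogonal matrices $f_{a,i}$ of order $n/J$. They satisfy
\begin{equation}\label{swap}
(H_{a+b})_{ij}\,f_{a,i}f_{b,j}=\mu^{-1/2}f_{b,j}f_{a,i}\qquad(a\ne b).
\end{equation}

Suppose first that $m=\mu$. Split the $j$th row of $X$ into $J$ pieces
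$X_{b,j}\in\R^{n/J}$, and set
\[
(\A X)_l=\sum_{b,j}(H_b)_{lj}\,f_{b,j}X_{b,j}\in\R^{n/J},\qquad l\in\F^2 .
\]
Take $\T=\I-\A^*\A$. Split $v$ and $y$ in the same way, and write
$f_a(u)=\sum_iu_if_{a,i}$. Then
\[
\langle\A(xy^T),\A(uv^T)\rangle
=\sum_{a,b}\sum_{i,j}x_iu_j(H_{a+b})_{ij}\,y_a^Tf_{a,i}f_{b,j}v_b .
\]
The terms with $a=b$ add up to $\langle xy^T,uv^T\rangle$. By
(\ref{swap}), we obtain $t=-\mu^{-1/2}\langle F,F'\rangle$, where
\[
F=\big(f_b(u)y_a\big)_{a\ne b},\qquad F'=\big(f_a(x)v_b\big)_{a\ne b}.
\]
Let $\gamma_1=\gamma_3=0$ and $\gamma_2=(J-1)\theta/\sqrt\mu$. Multiplied
by $\sqrt\mu$, the form (\ref{sos}) equals
\[
|F+F'|^2+\big[(J-1)\theta|u|^2|y|^2-|F|^2\big]
+\big[(J-1)\theta|x|^2|v|^2-|F'|^2\big].
\]
Both brackets are sums of squares by Lemma \ref{pauli}(ii).

If $m>\mu$, apply this transformation to each group of $\mu$ rows. Since
$\gamma_1=\gamma_3=0$, the form (\ref{sos}) is the sum of the forms of
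the groups. Hence the same $\gamma_2$ works.
\end{proof}

\subsection{Patterns of small rank}
Proposition \ref{build} calls for a pattern with $\theta$ much smaller
than $\sqrt\mu$ and with very small rank. We use Hamming distances
modulo a power of two. The rank estimate is that of Frankl and Wilson
\cite{FW}. The estimate for $\theta$ resembles Linz's asymptotics for
the Lov\'asz number of $L$-systems \cite{Li}, but we need it for growing
word length.

\begin{Lemma}\label{pattern}
Let $d\ge2$ be a power of two, and let $q\ge1$ and $b\ge2q$ be integers.
There is a $\theta$-pattern $\Omega$ of order $b^q$ with
\[
\theta\le2(4q)^q\,b^{q/d},\qquad \rank\Omega\le2(qb)^{d-1}.
\]
\end{Lemma}
\begin{proof}
For words $w,w'\in\{1,\dots,b\}^q$, let $k(w,w')$ be the number of
positions in which they agree. Put $\Omega_{ww'}=0$ if
$k(w,w')\equiv q\pmod d$, and $\Omega_{ww'}=1$ otherwise.

By Lucas' theorem, the functions $k\mapsto\binom kj\bmod2$ with
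$0\le j<d$ have period $d$. Their values at $0,\dots,d-1$ form a
unitriangular matrix, so they span all $\F_2$-valued functions of period
$d$. The number $\binom{k(w,w')}j$ counts the sets of $j$ positions on
which $w$ and $w'$ agree. As a matrix, it therefore has rank at most
$\binom qjb^j\le(qb)^j$. Summing over $j<d$ bounds the rank of $\Omega$.

Let $Z=\{k:0\le k<q,\ k\equiv q\pmod d\}$. This set has
$\lfloor q/d\rfloor$ elements, no two of them consecutive. Define
$\phi(k)=0$ if $k<0$ or $k\in Z$, and otherwise
\[
\phi(k)=2(4q)^k\,b^{\,|\{z\in Z:\ z<k\}|}.
\]
Put $Y_{ww'}=\phi(k(w,w'))$. Then $Y$ has the required zeros, and its
diagonal entry $\theta=\phi(q)$ obeys the stated bound. It remains to
prove that $Y\succeq\mathbf 1\mathbf 1^T$.

The matrix $(\zeta^{k(w,w')})$ is the $q$th Kronecker power of
$(\zeta-1)I_b+\mathbf 1\mathbf 1^T$. It is diagonal in a basis that does
not depend on $\zeta$, with eigenvalues
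$(\zeta-1)^i(\zeta+b-1)^{q-i}$ for $0\le i\le q$. Here $i=0$ occurs only
for the constant vector. Replacing $\zeta^k$ by $\phi(k)$, we find the
eigenvalues of $Y$:
\[
\lambda_i=\sum_{l=0}^{q-i}c_l\,\psi(i+l),
\]
where
\[
c_l=\binom{q-i}{l}(b-1)^{q-i-l},\qquad
\psi(k)=\sum_{j=0}^i(-1)^j\binom ij\phi(k-j).
\]
If $k\notin Z$, then $\phi(k-j)\le(4q)^{-j}\phi(k)$. Since
$\binom ij\le q^j$, this gives $\psi(k)\ge\frac23\phi(k)$. If $k\in Z$,
then $k+1\notin Z$ and $\phi(k-j)\le(4q)^{-j-1}b^{-1}\phi(k+1)$, so
$\psi(k)\ge-\phi(k+1)/(12qb)$. For $k=i+l\in Z$ we also have
$l+1\le q-i$ and $c_{l+1}\ge c_l/(qb)$. Thus each negative term of
$\lambda_i$ is outweighed by the next term, and $\lambda_i\ge0$.

For $i=0$ all terms are nonnegative. The term $l=0$ (if $0\notin Z$) or
the term $l=1$ (if $0\in Z$) is at least $2(b-1)^q$. As $b\ge2q$, we get
$\lambda_0\ge b^q$, which is the only nonzero eigenvalue of the all-ones
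matrix of order $b^q$.
\end{proof}

\subsection{The certified ranks}

\begin{Theorem}\label{upper}
Let $m\le n$ be powers of two.

(i) If $m=n$ is sufficiently large and $J$ is a power of two with
$2\le J\le(\log n)^{1/4}$, then there is an $\A$ with
\[
p=n^2/J,\qquad \Gamma^{\sos}(\A)\le2^{-c(\log n)^{1/20}}.
\]

(ii) For each $\varepsilon\in(0,1/2)$ there is a constant
$C(\varepsilon)$ such that, if $m\ge C(\varepsilon)$ and
$\log n\ge(\log m)^{C(\varepsilon)}$, then there is an $\A$ with
\[
p=mn/2,\qquad \Gamma^{\sos}(\A)\le m^{-1/2+\varepsilon}.
\]

(iii) If $m\ge4$ is a power of four and $\log n\ge6m$, then there is an
$\A$ with $p=mn/2$ and $\Gamma^{\sos}(\A)\le1/\sqrt m$.

In each case $\A$ can be computed deterministically in time polynomial
in $mn$.
\end{Theorem}
\begin{proof}
(i) Put $L=\log n$. In Lemma \ref{pattern}, take $d=4$,
$q=\lfloor c_0L^{1/20}\rfloor$, and the least power of four
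$b\ge(8q)^4$. With $\mu=b^q$ we have
\[
\theta/\sqrt\mu\le2^{1-q},\qquad \rank\Omega\le Cq^{15},\qquad
\log\mu\le Cq^2 .
\]
Hence $J\rank\Omega+J^2(\log\mu+2)\le Cc_0^{15}L+O(L^{3/5})$. For a
small absolute constant $c_0$ and all large $n$, this is at most $L$,
and also $J^2\le\mu\le n$. Proposition \ref{build} gives
$\Gamma^{\sos}(\A)\le L^{1/4}2^{1-q}$, which proves (i).

(ii) Fix a power of two $d\ge4/\varepsilon$. Let $b$ be the least power
of four with $b\ge(4\log m)^d$, and let $q=\lfloor\log m/\log b\rfloor$.
Then $\mu=b^q$ satisfies $m/b\le\mu\le m$, and
$\theta\le2\mu^{2/d}\le2m^{\varepsilon/2}$. Both $b$ and $\rank\Omega$
are bounded by a power of $\log m$ that depends only on $\varepsilon$.
So (\ref{room}) holds with $J=2$ for a suitable $C(\varepsilon)$, and
$\Gamma^{\sos}(\A)\le2\sqrt b\,m^{-1/2+\varepsilon/2}\le
m^{-1/2+\varepsilon}$ for large $m$.

(iii) The pattern of order $\mu=m$ with all off-diagonal entries equal
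to one is a $1$-pattern, with $Y=\mathbf 1\mathbf 1^T$. Since
$2m+4(\log m+2)\le6m$, condition (\ref{room}) holds with $J=2$.

The construction uses only arithmetic in $\F$, linear algebra over
$\F_2$, and rational matrices of order at most $mn$. This gives the last
assertion.
\end{proof}

By (\ref{welch}), every $\A$ with $p=mn/2$ has
$\Gamma^{\lin}(\A)\ge1/(\sqrt m+1)$. So the exponent in (ii) is optimal,
and the constant in (iii) is asymptotically optimal. In (i), a fixed
semidefinite program certifies a rank $s$ that exceeds every power of
$\log n$. By Proposition \ref{flat}, flattenings would need order
$\ell>s^2/4$ to do the same, for this or any other transformation with
as few measurements.

\section{A limit for the sum-of-squares bound}
\subsection{Normed bilinear maps}
A linear map $F:\R^{n_1}\otimes\R^{n_2}\to\R^N$ is \emph{normed} if
$|F(u\otimes v)|=|u||v|$ for all $u,v$. As we shall see, a
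representation of (\ref{sos}) as a sum of squares consists of multiples
of such maps. We need the following estimate, in which $N$ is arbitrary.

\begin{Lemma}\label{normed}
Let $F$ be normed and $D=n_1n_2$. Then $\|F^TF\|_F^2\le4D^{7/5}$.
\end{Lemma}
\begin{proof}
Put $M=F^TF$ and $\Lambda=\|M\|_F^2/D$. We must show that
$\Lambda^{5/2}\le32D$.

Latin indices refer to $\R^{n_1}$ and Greek indices to $\R^{n_2}$. Let
$X^\#_{i\alpha,j\beta}:=X_{i\beta,j\alpha}$ denote partial
transposition. It preserves symmetry and the Frobenius inner product. A
symmetric matrix on $\R^{n_1}\otimes\R^{n_2}$ is a sum of Kronecker
products whose two factors are both symmetric or both skew. The part of
the first kind is determined by the values of the quadratic form on the
vectors $u\otimes v$. For $M$ this part is $I$. Taking a singular value
decomposition of the other part, we get
\begin{equation}\label{skew}
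M=I+K,\qquad K=\sum_r\sigma_rX_r\otimes Y_r,\qquad M^\#=2I-M,
\end{equation}
where the $X_r$ and $Y_r$ are skew and the families $X_r/\sqrt{n_1}$ and
$Y_r/\sqrt{n_2}$ are orthonormal. In particular, $\Tr M=D$ and
$\sum_r\sigma_r^2=\Lambda-1$.

Identify $\R^{n_1}\otimes\R^{n_2}$ with $\R^{n_1\times n_2}$. Then
$|F(X)|\le\|X\|_*$, so $\Lambda\le\|M\|\le\sqrt D$. This settles the case
$\Lambda<32$, and we assume $\Lambda\ge32$.

Let $P$ be the spectral projector of $M$ for the eigenvalues that are at
least $\Lambda/2$. Then
\begin{equation}\label{proj}
P\preceq\frac2\Lambda M,\qquad
\Tr(PM^2)\ge D\Lambda-\frac\Lambda2\Tr M=\frac{D\Lambda}2 .
\end{equation}
Put $G=PM^\#$, $H=G^\#$ and $g=\|G\|_F^2/D$. Both matrices are
symmetric. On the range of $P$ we have $M-2I\succeq\frac78M$, so
$g\ge\frac38\Lambda$. We estimate
\[
Q:=\Tr(H^2M^\#)
\]
in two ways.

\emph{Step 1: $|Q|$ is large.} We have $\Tr(H^2)=Dg$ and
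$\Tr(MH)=\Tr(M^\#G)=Dg$. Since $M\succeq0$, the Cauchy--Schwarz
inequality gives $\Tr(MH^2)\ge(\Tr MH)^2/\Tr M=Dg^2$. By (\ref{skew}),
\begin{equation}\label{large}
-Q\ge Dg(g-2)\ge\tfrac{15}{128}D\Lambda^2 .
\end{equation}

\emph{Step 2: $Q$ is a value of a positive semidefinite bilinear form.}
Summing over all indices, and using the symmetry of $M$,
\begin{align*}
Q&=\sum G_{i\beta,j\alpha}\,G_{j\eta,l\beta}\,M_{l\alpha,i\eta}\\
&=\sum M_{h\alpha,j\delta}\,M_{l\epsilon,k\beta}\,M_{l\alpha,i\eta}\,
P_{i\beta,h\delta}\,P_{j\eta,k\epsilon}.
\end{align*}
Thus $Q=\langle w,\mathbf Mz\rangle$, where
$\mathbf M=M\otimes M\otimes M\otimes I\succeq0$ acts on four copies
(\emph{slots}) of $\R^{n_1}\otimes\R^{n_2}$, and
\begin{align*}
w&=\sum e_{h\alpha}\otimes e_{l\epsilon}\otimes e_{l\alpha}\otimes
e_{h\epsilon},\\
z&=\sum P_{i\beta,h\delta}\,P_{j\eta,k\epsilon}\;
e_{j\delta}\otimes e_{k\beta}\otimes e_{i\eta}\otimes e_{h\epsilon}.
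\end{align*}
Consequently,
\begin{equation}\label{cs}
Q^2\le\langle w,\mathbf Mw\rangle\,\langle z,\mathbf Mz\rangle .
\end{equation}

\emph{Step 3: the first factor.} For arbitrary matrices $A_a$ and $B_a$,
the value at $w$ of the quadratic form of
$(A_1\otimes B_1)\otimes(A_2\otimes B_2)\otimes(A_3\otimes B_3)\otimes I$
is
\[
\Tr(A_1)\Tr(B_2)\Tr(A_2A_3^T)\Tr(B_1B_3^T).
\]
Expand $\mathbf M$ by (\ref{skew}). In each term, every pair $(A_a,B_a)$
is either $(I,I)$ or a pair of skew matrices. The first two traces
vanish unless the first two pairs are $(I,I)$. The remaining traces then
vanish unless the third pair is $(I,I)$ as well. Hence
$\langle w,\mathbf Mw\rangle=D^2$.

\emph{Step 4: the second factor.} After a reordering of the eight tensor
factors, $z=\phi\otimes\phi'$, where $\phi$ and $\phi'$ are the two
copies of $P$, regarded as real vectors with four indices. Each slot of
$z$ contains one index of $\phi$ and one index of $\phi'$. Let $K_a$
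denote $K$ acting on slot $a$, so that
$\mathbf M=(I+K_1)(I+K_2)(I+K_3)$.

Each summand of $K_a$ applies one skew matrix to $\phi$ and one to
$\phi'$. A Kronecker product of identity matrices and an odd number of
skew matrices is skew, so its quadratic form vanishes at $\phi$.
Therefore
\[
\langle z,K_az\rangle=0,\qquad\langle z,K_1K_2K_3z\rangle=0 .
\]

Let $A$ be a square matrix whose squared Frobenius norm equals its
order, acting on one index of $\phi$. If the index is Latin, then
(\ref{proj}) and $\Tr Y_r=0$ give
\begin{equation}\label{leg}
|A\phi|^2=\Tr\big((A^TA\otimes I)P\big)
\le\frac2\Lambda\Tr\big((A^TA\otimes I)M\big)=\frac{2D}\Lambda .
\end{equation}
The same bound holds for a Greek index, and for $\phi'$. In particular,
$|z|^2\le(2D/\Lambda)^2$.

For $a\ne b$ we have
\[
\langle z,K_aK_bz\rangle=\sum_{r,r'}\sigma_r\sigma_{r'}U_{rr'}U'_{rr'} .
\]
Here $U_{rr'}=\langle\phi,A_rB_{r'}\phi\rangle$, where $A_r$ is the one
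of $X_r,Y_r$ that acts on $\phi$ in slot $a$, and $B_{r'}$ is the one of
$X_{r'},Y_{r'}$ that acts on $\phi$ in slot $b$. The matrix $U'$ is
defined in the same way from $\phi'$. For unit vectors $\xi$ and $\xi'$,
apply (\ref{leg}) to $\sum_r\xi_rA_r^T$ and to $\sum_r\xi'_rB_r$. This
gives $|\xi^TU\xi'|\le2D/\Lambda$, and likewise for $U'$. With
$S=\operatorname{Diag}(\sigma)$, we obtain
\[
|\langle z,K_aK_bz\rangle|=|\langle SU,U'S\rangle|
\le\|S\|_F^2\,\|U\|\,\|U'\|\le(\Lambda-1)(2D/\Lambda)^2 .
\]
Adding the identity term and the three pairs yields
$\langle z,\mathbf Mz\rangle\le12D^2/\Lambda$.

By (\ref{large}) and (\ref{cs}), we conclude that
$\frac{15}{128}D\Lambda^2\le D^2\sqrt{12/\Lambda}$. Hence
$\Lambda^{5/2}\le32D$.
\end{proof}

\subsection{A bound on the number of measurements}

\begin{Theorem}\label{lower}
Let $\A:\R^{m\times n}\to\R^p$ be any linear transformation with
$s\Gamma^{\sos}(\A)<1/2$. Then
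\[
p>\frac{s^2\,mn}{s^2+\min\{m,\ 4(mn)^{2/5}\}} .
\]
In particular, if $m=n$ and $p\le n^2/2$, then $p>s^2n^{6/5}/8$ and
$s<2n^{2/5}$.
\end{Theorem}
\begin{proof}
Take a linear certificate $\T$ for which (\ref{sos}) is a sum of squares
and $\gamma:=\gamma_1+\gamma_2+\gamma_3<1/(2s)$. The polynomials being
squared are quadratic forms. They vanish whenever three of $u,v,x,y$ are
zero, because (\ref{sos}) does. So (\ref{sos}) equals
\[
|F_{uv}+F_{xy}+F_{uy}+F_{xv}+F_{ux}+F_{vy}|^2,
\]
where each $F$ is a vector-valued bilinear map of the indicated
variables. Compare the terms of equal degree in each of $u,v,x,y$. We
find $|F_{uv}|^2=\gamma_1|u|^2|v|^2$, the five analogous identities, and
\[
-t=\langle F_{uv},F_{xy}\rangle+\langle F_{uy},F_{xv}\rangle
+\langle F_{ux},F_{vy}\rangle .
\]
The $a$th summand vanishes if $\gamma_a=0$. Otherwise its coefficients
are the entries of $\gamma_aF^TF'$, where $F$ and $F'$ are normed maps
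whose domains have dimensions $D$ and $D'$ with $DD'=(mn)^2$. By Lemma
\ref{normed},
\[
\|F^TF'\|_F^2=\langle FF^T,F'F'^T\rangle
\le\|F^TF\|_F\,\|F'^TF'\|_F\le4(mn)^{7/5}.
\]
The triangle inequality now gives $\nu(\T)^2\le4(mn)^{2/5}\gamma^2$.
Parts (i) and (iii) of Lemma \ref{size} yield
$s^2\omega<\min\{m,4(mn)^{2/5}\}$, which is the first assertion. If
$m=n$ and $p\le n^2/2$, then $\omega\ge n^2/(2p)\ge1$, and the other two
assertions follow.
\end{proof}

Normed maps are the real sum-of-squares composition formulas of Hurwitz,
and Theorem \ref{upper}(iii) uses the anticommuting matrices of the
classical Hurwitz--Radon construction. Hrube\v{s} \cite{Hr} combined
products of such matrices with orthogonal representations to obtain short
formulas over $\mathbb C$. His construction is the closest precedent we
know for Section 5, but complex formulas give no norm bounds. Work on the
Hurwitz problem asks for the number $N$ of squares. Lemma \ref{normed}
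implies $N\ge(\Tr M)^2/\|M\|_F^2\ge D^{3/5}/4$. For $n_1=n_2$ this has
the exponent that Hrube\v{s}, Wigderson and Yehudayoff \cite{HWY}
obtained for integer coefficients. A bound on $N$ would not suffice for
Theorem \ref{lower}, because a solution of the semidefinite program may
have full rank.

\section{Conclusion}
We studied linear certificates of $s$-goodness in LMR for arbitrary
linear transformations. When at most half of the $mn$ possible
measurements are taken, the conditions of \cite{JKN} and flattenings of
fixed order certify only bounded rank. The semidefinite bound
$\Gamma^{\sos}$ is not subject to this limit. For sufficiently wide
matrices with $p=mn/2$, it attains the best exponent available to any
test $s\|\T\|_{\inj}<1/2$. For square matrices it falls short of the
exact test by a power of $n$, whatever the transformation.

For large powers of two $m=n$ and $p=n^2/2$, the largest rank that
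$\Gamma^{\sos}$ can certify lies between $2^{c(\log n)^{1/20}}$ and
$2n^{2/5}$. We have not determined its order. Nor have we extended
Theorem \ref{lower} to relaxations that allow general multipliers for
the constraints $|u|=|v|=|x|=|y|=1$, or squares of higher degree.

\end{document}
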